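# On Minkowski sums with small second-order cone lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a polytope to a convex set cannot create closedness, polyhedrality, or a second-order cone lift. We show that adding a compact set with a small second-order cone lift can create such a lift, and one of polynomial size. The set $\Delta_n$ of positive semidefinite matrices of order $n$ and trace one has no second-order cone lift for $n\ge3$. We construct a compact convex set $Q$ such that $Q$ and $Q+\Delta_n$ both have lifts with $O(n^7\log n)$ three-dimensional cones. Thus the largest eigenvalue is exactly the difference of the optimal values of two second-order cone programs of polynomial size.

We also obtain polynomial bounds for the convex hull of the rotation group, for compact spectral sets in terms of their diagonal sections, and for the intersection of the semidefinite cone with an ellipsoid centered at the origin. The last bound is polynomial in $n$ and in the logarithm of the axis ratio, and rests on an exact inversion theorem for strongly monotone maps. Throughout, size counts cones and does not measure coefficients.

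**Mathematics Subject Classifications (2020).** 90C22, 90C25, 52A41.

## 1 Introduction

It is a basic question of convex programming which properties of a Minkowski sum

$$Q+C=\{q+x:\ q\in Q,\ x\in C\}$$

are inherited by the summand $C$. We study this question for the property of having a small conic description. First we introduce some notation.

All spaces are finite-dimensional Euclidean spaces, and $\mathbb B$ is the closed unit ball. The space $\mathcal S^n$ of real symmetric matrices of order $n\ge2$ carries the trace inner product. The eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ of $X\in\mathcal S^n$ form the vector $\lambda(X)$. We write $\mathrm{PSD}_n$ for the positive semidefinite cone, and put

$$\Delta_n:=\{X\in \mathrm{PSD}_n:\operatorname{tr}X=1\}.$$

The *support function* of a nonempty compact convex set $C$ is $h_C(a):=\max_{x\in C}\langle a,x\rangle$. For example, $h_{\Delta_n}=\lambda_1$.

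Let $\mathcal L:=\{(a,b,c):\sqrt{a^2+b^2}\le c\}$. A *(second-order cone) lift of size $s$* of a set $C$ is a representation

$$C=\{x:\ E(x,y)\in\mathcal L^s,\ E'(x,y)=0\ \text{ for some }y\}\tag{1}$$

with affine maps $E,E'$. The least size of a lift is denoted by $\operatorname{soc}C$; it is $\infty$ if there is no lift.

Our starting point is the following result from Section 3 of [13].

**THEOREM 1.1.** (Ujvári) *Let $Q$ be a polytope and $C$ a convex set. If $Q+C$ is closed, then $C$ is closed. If $Q+C$ is a polyhedron, then $C$ is a polyhedron.*

The argument for closedness in [13] shows that $C=\bigcap_j(Q+C-q_j)$, where the $q_j$ are the vertices of $Q$. Hence a lift of $Q+C$ yields a lift of $C$. In particular, adding a polytope cannot remove the following obstruction, found in [4].

**THEOREM 1.2.** (Fawzi) *For $n\ge3$ the cone $\mathrm{PSD}_n$, and hence its base $\Delta_n$, has no second-order cone lift.*

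Averkov [1] proved that even semidefinite constraints of order $n-1$, in any finite number, do not suffice. In the positive direction, Scheiderer [12] gave second-order cone lifts for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature.

We allow the added set to be curved, and charge for its lift too. For a nonempty compact convex set $C$ let

$$\operatorname{vsoc}C:=\inf\{\operatorname{soc}Q+\operatorname{soc}(Q+C):\ Q\text{ nonempty, compact and convex}\}.$$

As $h_C=h_{Q+C}-h_Q$, a bound on $\operatorname{vsoc}C$ expresses the optimal value of every linear objective over $C$ through two second-order cone programs with fixed feasible sets. This is the conic analogue of the virtual extension complexity of Hertrich and Loho [7]. For polytopes, two linear programs can be exponentially smaller than one [3]. Moreover, two of polynomial size suffice whenever the vertices have polynomial encoding length and linear optimization takes polynomial time [15]. Those results concern piecewise linear support functions.

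Our aim is to prove exact polynomial bounds for basic sets of semidefinite programming. Section 2 develops a calculus for maps that are sharp minimizers of second-order cone programs. In Section 3 we apply it to eigenvalues and obtain

$$\operatorname{vsoc}\Delta_n=O(n^7\log n),\qquad \operatorname{vsoc}(\operatorname{conv}SO(n))=O(n^8\log n).$$

We also show there that, for a compact convex permutation-invariant set $K$, the set $\lambda^{-1}(K)$ has polynomially bounded $\operatorname{vsoc}$ if and only if $K$ has. Finally, in Section 4 we prove an inversion theorem for strongly monotone maps. It gives

$$\operatorname{vsoc}(\mathrm{PSD}_n\cap\mathcal E)\le n^{O(1)}\log^2(2\kappa)$$

for every ellipsoid $\mathcal E$ with center $0$ and axis ratio $\kappa$. No symmetry is needed here, and the support function encodes an arbitrary strictly convex quadratic program over $\mathrm{PSD}_n$.

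## 2 Sharp minimizers

In this section we reduce the construction of the set $Q$ to writing a program without branches for $h_C$. For a finite sublinear function $g$, let $\operatorname{soc}g$ be the least size of a lift of its epigraph.

**LEMMA 2.1.** *If a nonempty set $D$ has a lift of size $s$, then*

$$\{(a,\beta):\langle a,x\rangle\le\beta\ \text{ for all }x\in D\}$$

*has a lift of size $s+1$. Consequently, every nonempty compact convex set $C$ satisfies $\operatorname{soc}h_C\le\operatorname{soc}C+1$ and $\operatorname{soc}C\le\operatorname{soc}h_C+1$.*

*Proof.* Write $D$ as in (1). Let $F$ be the smallest face of $\mathcal L^s$ containing all feasible values of $E$. Some feasible value lies in the relative interior of $F$. By the multiplier theorem ([9], Theorem 28.2), the inequality $\langle a,x\rangle\le\beta$ is valid on $D$ if and only if

$$\beta-\langle a,x\rangle=\langle u,E(x,y)\rangle+\langle v,E'(x,y)\rangle+\gamma$$

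identically in $(x,y)$, for some $u$ in the dual cone $F^*$, some $v$, and some $\gamma\ge0$. The identity amounts to finitely many linear equations. The cone $F^*$ is a product of $s$ factors, each of which is $\mathcal L$, a half-space or $\mathbb R^3$. This proves the first statement.

For $D=C$ we obtain the epigraph of $h_C$. If $D$ is that epigraph, the section $a=(z,-1)$, $\beta=0$ gives $C$. $\square$

We use the following elementary rules for finite sublinear functions. The quantity $\operatorname{soc}$ is subadditive under sums and maxima. It is not increased by positive scaling, linear substitution, adding a linear function, or an attained minimization over some of the variables. The norm of $\mathbb R^d$ has a lift of size $d$.

A finite sublinear function $p$ is called a *penalty* for a map $F:\mathbb R^d\to\mathbb R^e$ if

$$p(x,y)\ge p(x,F(x))+\|y-F(x)\|\qquad\text{for all }x,y.\tag{2}$$

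The *cost* of $F$ is the least value of $\operatorname{soc}p$ over its penalties. Since $F(x)$ is the unique minimizer of $p(x,\cdot)$, the map $F$ is positively homogeneous and $F(0)=0$. If $p$ is $L$-Lipschitz, then so is $F$: add the inequalities (2) at $(x,F(x'))$ and at $(x',F(x))$.

**LEMMA 2.2.** *If $g,c$ are finite sublinear functions, then $\operatorname{cost}(g-c)\le\operatorname{soc}g+\operatorname{soc}c$. For every nonempty compact convex set $C$,*

$$\operatorname{cost}h_C\le\operatorname{vsoc}C+2,\qquad \operatorname{vsoc}C\le2\operatorname{cost}h_C+2 .$$

*Proof.* The function

$$\max\{2g(x)-y,\ 2c(x)+y\}=g(x)+c(x)+|y-g(x)+c(x)|$$

is a penalty for $g-c$. With $g=h_{Q+C}$, $c=h_Q$ and Lemma 2.1, this also bounds the cost of $h_C$.

Conversely, let $p$ be a penalty for $h_C$. By (2), both minima

$$c(x):=\min_y p(x,y),\qquad g(x):=\min_y\,(p(x,y)+y)$$

are attained at $y=h_C(x)$. Thus $c=h_Q$ for a nonempty compact convex set $Q$, and $g=h_{Q+C}$. Both functions have lifts of size $\operatorname{soc}p$, and Lemma 2.1 applies. $\square$

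A *program* with input $x$ is a sequence of assignments

$$y_k:=F_k\bigl(A_k(x,y_1,\dots,y_{k-1})\bigr)\qquad(k=1,\dots,N),$$

where the maps $A_k$ are linear and the maps $F_k$, called *gates*, have finite cost. Its output is $y_N$, and its cost is the sum of the costs of its gates. The identity of $\mathbb R^e$ has cost at most $e$, so the output may also be a linear function of the computed values.

The next lemma is a quantitative form, by exact penalization, of Hartman's theorem on compositions of differences of convex functions [6]. For the polyhedral case see [7].

**LEMMA 2.3.** *The cost of the map computed by a program is at most the cost of the program. More precisely, penalties $p_k$ for the gates yield a penalty $p$ for this map with $\operatorname{soc}p\le\sum_k\operatorname{soc}p_k$. If all $p_k$ and $A_k$ are $L$-Lipschitz, $L\ge1$, then $p$ is $(L^2+1)^N$-Lipschitz.*

*Proof.* Such a constant $L$ always exists. The functions

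$$q_k:=p_k(A_k(x,y_1,\dots,y_{k-1}),y_k)$$

are $L^2$-Lipschitz. Put $r_N:=q_N$, and for $k=N-1,\dots,1$ put

$$r_k:=\min_{y_k}\ \bigl((L^2+1)^{N-k}q_k+r_{k+1}\bigr).$$

Inductively, $r_{k+1}$ is $(L^2+1)^{N-k}$-Lipschitz. By (2), the minimum is therefore attained at the value that the program assigns to $y_k$. So $r_k$ is finite, sublinear and $(L^2+1)^{N-k+1}$-Lipschitz.

It follows that $r_1(x,y_N)$ is the sum of a function of $x$ and of $q_N$ evaluated at the correct values of $y_1,\dots,y_{N-1}$. Hence $p:=r_1$ is the required penalty. $\square$

Programs are positively homogeneous, so arithmetic needs a unit. We say that a quantity $v$ is *held at scale* $\tau\ge0$ if the program has computed $\tau$ and $\tau v$. Constants, linear combinations, norms and maxima can be formed at any scale. At scale $0$ all held values are zero, and every gate maps zero to zero.

For $R>0$ let

$$\sigma_R(\tau,u):=\max_{|w|\le R}(2wu-w^2\tau).$$

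This is the support function of $\{(-v,2w):w^2\le v\le R^2\}$, so $\operatorname{soc}\sigma_R$ is bounded independently of $R$. The function is even and $2R$-Lipschitz in $u$, it is $R^2$-Lipschitz in $\tau$, and

$$\sigma_R(\tau,\tau a)=\tau a^2\qquad(\tau\ge0,\ |a|\le R).\tag{3}$$

**LEMMA 2.4.** *Let $R\ge1$. For quantities held at scale $\tau$, each of the following operations is performed by a gate with an $O(R^2)$-Lipschitz penalty of size $O(1)$:*

*a) forming $ab$, if $|a|,|b|\le R$ or if $a=0$;*

*b) forming $1/a$, if $a\ge1/R$;*

*c) passing $a$ to a computed scale $\tau'\in[0,\tau]$, if $|a|\le R$.*

*Proof.* For a), use $\frac14\bigl(\sigma_{2R}(\tau,\tau a+\tau b)-\sigma_{2R}(\tau,\tau a-\tau b)\bigr)$. For b), use $\sigma_R(\tau a,\tau)$. For c), apply a) to $a$ and $\tau'/\tau$; if $\tau=0$, the gate returns $0$ as required. The penalties come from the proof of Lemma 2.2. $\square$

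Outside the stated ranges these gates are still defined, but may return other values. We need one more gate, which solves a quadratic system exactly near the origin.

**LEMMA 2.5.** *Let $B(w)=\sum_{k=1}^N\langle a_k,w\rangle^2b_k$, where $a_k,b_k\in\mathbb R^d$, $\|a_k\|\le2$ and $\|b_k\|\le1$. Put $R:=1/(16N)$. There is a gate $W$, with an $O(1)$-Lipschitz penalty of size $O(N+d)$, such that*

$$W\bigl(\tau,\tau(w-B(w))\bigr)=\tau w\qquad\text{whenever }\tau\ge0\text{ and }\max_k|\langle a_k,w\rangle|\le R .$$

*Proof.* Put

$$t_k:=\sigma_R(\tau,\langle a_k,w\rangle),\qquad \tilde B(\tau,w):=\sum_kt_kb_k,\qquad c(\tau,w):=\sum_kt_k\|b_k\|.$$

Both $\tilde B$ and $c$ are $\frac14$-Lipschitz in $w$. Hence the equation $w=e+\tilde B(\tau,w)$ has a unique solution $W(\tau,e)$. By (3), $W$ satisfies the stated identity.

Let $p(\tau,e,w):=\|w-e-\tilde B(\tau,w)\|+c(\tau,w)$. By the triangle inequality,

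$$p(\tau,e,w)=\min\Bigl\{\Bigl\|w-e-\sum_kt_k'b_k\Bigr\|+\sum_kt_k'\|b_k\|:\ t_k'\ge t_k\text{ for all }k\Bigr\}.$$

So $p$ is sublinear and $\operatorname{soc}p=O(N+d)$. With $W=W(\tau,e)$ we have

$$p(\tau,e,w)-p(\tau,e,W)\ge\left(\tfrac34-\tfrac14\right)\|w-W\|.$$

Thus $2p$ is a penalty for $W$. $\square$

## 3 Eigenvalues and spectral sets

In this section we compute the eigenvalues of a symmetric matrix exactly by a program of polynomial cost. The difficulty is that eigenvalues can be arbitrarily close to each other, at many different scales. We begin with a case in which a gap is given. The functions $\operatorname{sign}t$, $|t|$ and $t_+=\max\{t,0\}$ are applied to symmetric matrices through their eigenvalues.

**LEMMA 3.1.** *Let $0<\delta\le\frac12$. A program of cost $O(n^3\log(n/\delta))$ maps $(\tau,\tau Y)$ to $\tau\operatorname{sign}Y$ whenever $\tau\ge0$, $Y\in\mathcal S^n$ and $\delta I\preceq|Y|\preceq I$.*

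*Proof.* All quantities are held at scale $\tau$. On pairs of square matrices of order $n$, consider

$$B(V,V'):=\bigl(\tfrac12V^2,\ \tfrac12V^2+VV'\bigr).$$

Writing each product of two entries as a difference of squares puts $B$ in the form of Lemma 2.5, with $N=O(n^3)$. Let $R$ be as in that lemma.

We apply the Newton–Schulz iteration (see [8]), given by the odd polynomial $\varphi(t)=t(3-t^2)/2$. It is increasing on $[0,1]$ and maps this interval to itself. Moreover,

$$\varphi(t)\ge\tfrac{11}8t\quad(0\le t\le\tfrac12),\qquad 1-\varphi(t)\le\tfrac58(1-t)\quad(\tfrac12\le t\le1).$$

After $O(\log(n/\delta))$ steps from $Y$, each of cost $O(n^3)$, we obtain a matrix $U$ with

$$\operatorname{sign}U=\operatorname{sign}Y,\qquad (1-R/4)I\preceq|U|\preceq I.$$

The entries of $V:=I-|U|$ and $V':=|U|^{-1}-I$ have absolute value at most $R/2$. With $E:=(I-U^2)/2$, the equations $(I-V)^2=U^2$ and $(I-V)(I+V')=I$ give

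$$(V,V')-B(V,V')=(E,E).$$

So Lemma 2.5 recovers $V'$ from $E$. Finally, $\operatorname{sign}Y=U(I+V')$. $\square$

To remove the gap assumption we use a median of perturbed copies of one computation. This device is known from the simulation of comparisons by piecewise linear circuits, see for example [5].

**THEOREM 3.1.** *The map $X\mapsto|X|$ on $\mathcal S^n$ has a penalty of size $O(n^6\log n)$ with Lipschitz constant at most $2^{n^{O(1)}}$.*

*Proof.* Let

$$m:=n^2+n+1,\qquad \delta:=\frac1{4nm},\qquad \Theta:=\{2\delta,4\delta,\dots,2m\delta\}.$$

For each $\theta\in\Theta$ run the following program. Start with $X_0:=X$. For $j=0,\dots,n-1$ put $\tau_j:=\|X_j\|$, so that $Y:=X_j/\tau_j$ is held at scale $\tau_j$. Apply the program of Lemma 3.1, with parameter $\delta/2$, to $(Y\pm\theta I)/2$, and call the results $S_\pm$. By Lemma 2.4 form

$$Z_j:=\tfrac12\tau_jY(S_++S_-),\qquad X_{j+1}:=\tfrac12\tau_jY(S_+-S_-).$$

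If $X_j=0$, the gates return $Z_j=X_{j+1}=0$. The output is $\sum_jZ_j$. We regard all gates as acting on arbitrary square matrices, so the program is defined even when their hypotheses fail.

Fix $X$, and order its eigenvalues so that $|\mu_1|\ge\dots\ge|\mu_n|$. Consider the ratios

$$\frac{|\mu_i|}{(\mu_r^2+\dots+\mu_n^2)^{1/2}}\qquad(1\le r\le i\le n,\ \mu_r\ne0).\tag{4}$$

Call $\theta$ *good* if its distance from each ratio is at least $\delta$. Each ratio excludes at most one element of $\Theta$, and there are at most $(m-1)/2$ ratios. Hence a strict majority of the thresholds are good.

Let $\theta$ be good. We claim that $X_j$ arises from $X$ by replacing $\mu_1,\dots,\mu_{r-1}$ by zero, for some $r$ with $j+1\le r\le n+1$. This holds for $j=0$. Suppose it holds for $j$; we may assume $X_j\ne0$.

The absolute values of the eigenvalues of $Y$ are zero or occur in (4). So Lemma 3.1 applies, and $S_\pm=\operatorname{sign}(Y\pm\theta I)$. Therefore $X_{j+1}$ retains exactly those eigenvalues of $X_j$ whose absolute value is less than $\theta\tau_j$, and

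$$|X_j|=Z_j+|X_{j+1}|.$$

As $|\mu_r|/\tau_j\ge n^{-1/2}>\theta$, the eigenvalue $\mu_r$ is removed. This proves the claim. In particular $X_n=0$, and the output is $|X|$.

Consequently, the entrywise median of the $m$ outputs equals $|X|$ for every $X$. The $m$ copies cost $O(mn\cdot n^3\log n)$. Each of the $n^2$ medians is found by sorting with $O(m^2)$ maxima and minima. The total is $O(n^6\log n)$.

All the penalties and linear maps used have Lipschitz constants at most $2^{n^{O(1)}}$, and there are polynomially many of them. Lemma 2.3 completes the proof. $\square$

**THEOREM 3.2.** *On $\mathcal S^n$, the function $\lambda_1$ has cost $O(n^7\log n)$, and the map $\lambda$ has cost $O(n^8\log n)$.*

*Proof.* Suppose that $\lambda_1,\dots,\lambda_{k-1}$ have been computed. Since $Z_+=(Z+|Z|)/2$, one use of Theorem 3.1 evaluates

$$\psi(t):=\sum_{i\ge k}(\lambda_i-t)_+=\operatorname{tr}(X-tI)_+-\sum_{i<k}(\lambda_i-t)_+ .$$

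Start with $t:=-\|X\|$, and for $j=n-k+1,\dots,1$ replace $t$ by $t+\psi(t)/j$.

We show that, before the step with index $j$, we have $t\le\lambda_k$ and at most $j$ of the numbers $\lambda_k,\dots,\lambda_n$ exceed $t$. This is true initially. It implies $0\le\psi(t)\le j(\lambda_k-t)$, so the step does not decrease $t$ and preserves $t\le\lambda_k$. If exactly $j$ of the numbers exceed $t$, then the new value is their mean. In every case at most $j-1$ exceed the new value.

After the last step, therefore, $t=\lambda_k$. Each eigenvalue takes at most $n$ uses of Theorem 3.1. $\square$

We can now prove the first main result.

**THEOREM 3.3.** *The following statements hold.*

*a) There is a nonempty compact convex set $Q\subseteq\mathcal S^n$ such that both $Q$ and $Q+\Delta_n$ have lifts of size $O(n^7\log n)$.*

*b) Let $K\subseteq\mathbb R^n$ be nonempty, compact, convex and invariant under permutations of the coordinates. Then*

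$$\operatorname{vsoc}K\le\operatorname{vsoc}\lambda^{-1}(K)\le2\operatorname{vsoc}K+O(n^8\log n).$$

*c) $\operatorname{vsoc}(\operatorname{conv}SO(n))=O(n^8\log n)$.*

*Proof.* Statement a) follows from $h_{\Delta_n}=\lambda_1$, Theorem 3.2 and Lemma 2.2.

For b), the set $C=\lambda^{-1}(K)$ is compact and convex, and $h_C=h_K\circ\lambda$ (see [10]). Lemmas 2.2 and 2.3, with Theorem 3.2, give the upper bound. Restricting $h_C$ to diagonal matrices shows that $K$ is the image of $C$ under the linear map taking the diagonal. Linear images do not increase $\operatorname{vsoc}$, since $A(Q+C)=AQ+AC$. This gives the lower bound.

For c), let $X=U\operatorname{Diag}(s_1,\dots,s_n)V^T$ be a singular value decomposition, with $s_1\ge\dots\ge s_n\ge0$. The support function of $\operatorname{conv}SO(n)$ at $X$ is

$$s_1+\dots+s_{n-1}+s_n\operatorname{sign}\det X$$

(see [11]). The matrix

$$D:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

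has eigenvalues $\pm s_i$, which Theorem 3.2 computes. Put $\tau:=s_n$. The upper right block of $\frac12(|D+\tau I|-|D-\tau I|)$ is $\tau UV^T$. So by Theorem 3.1 we hold $UV^T$ at scale $\tau$.

The Faddeev–LeVerrier recursion computes its determinant with $O(n^4)$ multiplications and divisions by constants. The intermediate values are bounded on the orthogonal group, so Lemma 2.4 applies. We obtain $\tau\det(UV^T)=s_n\operatorname{sign}\det X$, also when $\tau=0$. Now use Lemmas 2.3 and 2.2. $\square$

By Theorem 1.2 and the observation following Theorem 1.1, the set $Q$ in a) cannot be a polytope if $n\ge3$.

We also remark that $\Delta_n$ cannot be replaced by $\mathrm{PSD}_n$ for $n\ge3$. If $Q$ is compact, the linear functions bounded above on $Q+\mathrm{PSD}_n$ form the cone $-\mathrm{PSD}_n$. By Lemma 2.1, a lift of $Q+\mathrm{PSD}_n$ would contradict Theorem 1.2.

On the other hand, a) passes to linear images. In particular, the polar of a spectrahedron $\{x:\sum_ix_iA_i\preceq I\}$, with $A_i\in\mathcal S^n$, has $\operatorname{vsoc}=O(n^7\log n)$. Indeed, this polar is a linear image of $\{X\succeq0:\operatorname{tr}X\le1\}$, and hence of $\Delta_{n+1}$.

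## 4 Inverse maps and quadratic programs

In this section we treat semidefinite problems whose solution is not given by an eigenvalue formula. The tool is a quantitative inversion theorem. Its qualitative predecessor is the theorem of Veselý and Zajíček [14] that, in finite dimension, a bi-Lipschitz delta-convex map has a locally delta-convex inverse.

Let $d\ge2$ and $L\ge2$. Until the end of the proof of Theorem 4.1, the map $G:\mathbb R^d\to\mathbb R^d$ has an $L$-Lipschitz penalty $p$ with $\operatorname{soc}p=s$, and

$$\langle G(y)-G(y'),y-y'\rangle\ge\|y-y'\|^2\qquad\text{for all }y,y'.\tag{5}$$

Then $G$ is bijective, because $y\mapsto y-(G(y)-x)/L^2$ is a contraction. For the input $x$ write $y^*:=G^{-1}(x)$ and $\rho(y):=\|G(y)-x\|$. We have

$$\|y-y^*\|\le\rho(y)\le L\|y-y^*\|.\tag{6}$$

We use the standard step of the ellipsoid method (see [2]). Given an ellipsoid $g+M\mathbb B$ and a *cut* $a\ne0$, put $b:=M^Ta/\|M^Ta\|$ and

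$$g^+:=g-\frac{Mb}{d+1},\qquad M^+:=M\Bigl(\frac d{\sqrt{d^2-1}}(I-bb^T)+\frac d{d+1}bb^T\Bigr).$$

The new ellipsoid contains all points $z$ of the old one with $\langle a,z-g\rangle\le0$. The volume is multiplied by at most $e^{-1/(2d+2)}$.

After $k$ steps from $r\mathbb B$ we have $\|g\|\le2^kr$, and the singular values of $M$ lie in $[2^{-k}r,2^kr]$. Suppose that bounds on $k$, $\|a\|$ and $1/\|a\|$ are fixed in advance. Then, by Lemma 2.4, a step can be carried out at any scale with cost $O(d^2)$.

**LEMMA 4.1.** *For $0<\eta<1$, a program of cost $O((s+d^2)d^2\log(L/\eta))$ maps every pair $(x,y)$ to a point $\bar y$ with $\|\bar y-y^*\|\le\eta\|y-y^*\|$.*

*Proof.* We work at scale $\tau:=\rho(y)$. If $\tau=0$, the program below returns $y=y^*$. Otherwise put $z^*:=(y^*-y)/\tau$, which lies in $\mathbb B$. Let

$$\varepsilon:=\frac{\eta}{2L},\qquad r:=\frac{\varepsilon}{L^2},\qquad T:=\lceil(2d+2)d\ln(2/r)\rceil+1.$$

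Perform $T$ ellipsoid steps from $2\mathbb B$. At the center $g_k$, $0\le k<T$, use the cut

$$a_k:=(G(y+\tau g_k)-x)/\tau .$$

Choose the gates so that the steps are correct as long as all cuts have norm at least $\varepsilon$. This is possible because $\|a_k\|\le L\|g_k-z^*\|$.

For such a cut, (5) gives

$$\langle a_k,g_k-z^*\rangle\ge\|g_k-z^*\|^2\ge r\|a_k\|.$$

So the step retains the ball $z^*+r\mathbb B$. By the volume bound this cannot happen $T$ times. Hence $\|a_k\|<\varepsilon$ for some $k$. Later centers may be incorrect, but each $a_k$ is still evaluated exactly at the center that the program returns.

Put $\omega_k:=(2\varepsilon-\|a_k\|)_+$, so that $\varepsilon\le\sum_k\omega_k\le2\varepsilon T$. If $\omega_k>0$, then $\|g_k-z^*\|<2\varepsilon$ by (6). Thus Lemma 2.4 computes

$$\bar g:=\frac{\sum_k\omega_kg_k}{\sum_k\omega_k}$$

correctly; here we use that products with a zero weight are always correct. The point $\bar y:=y+\tau\bar g$ satisfies $\|\bar y-y^*\|\le2\varepsilon\tau\le\eta\|y-y^*\|$. $\square$

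To pass from approximation to exactness, we run a second ellipsoid method in the space of subgradients. There the target contains a ball of fixed radius.

**THEOREM 4.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ satisfy (5) and have an $L$-Lipschitz penalty of size $s$, where $d,L\ge2$. Then*

$$\operatorname{cost}G^{-1}=O\bigl((s+d^2)\,d^6\log^2L\bigr).$$

*Proof.* **Step 1: a ball of subgradients.** The function $c(y):=\min_vp(y,v)$ is convex and $L$-Lipschitz. Let $g^*$ be a subgradient of $c$ at $y^*$, so that $\|g^*\|\le L$. Put

$$D(w):=p(y^*+w,x)-p(y^*,x).$$

This function is convex, $D(0)=0$, and (2) and (6) give $D(w)\ge\langle g^*,w\rangle+\|w\|$.

For $\tau>0$ let $w_\tau(g)$ be the unique maximizer in

$$\chi_\tau(g):=\max_w\Bigl(\langle g,w\rangle-D(w)-\frac{\|w\|^2}{2\tau}\Bigr).$$

Since $\chi_\tau(g)\ge0$, the vector $w=w_\tau(g)$ satisfies

$$D(w)\le\langle g,w\rangle,\qquad\langle g-g^*,w\rangle\ge\|w\|,\qquad\chi_\tau(g)\le\|g-g^*\|\,\|w\|.\tag{7}$$

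In particular $w_\tau(g^*)=0$. Let $\pi_\tau(z)$ be the minimizer in $y$ of

$$p(y,x)+\|y-z\|^2/(2\tau).\tag{8}$$

Then $\pi_\tau(y^*+\tau g)=y^*+w_\tau(g)$. Proximal maps are nonexpansive, so $w_\tau$ is $\tau$-Lipschitz.

**Step 2: estimating the proximal point.** Define

$$\Phi(x,z,\tau):=\min_y\Bigl(p(y,x)+\frac12\sum_{i=1}^d\sigma_{2L}(\tau,y_i-z_i)\Bigr).$$

The second term is at least $2L\|y-z\|-2dL^2\tau$, so the minimum is attained for every real $\tau$. Thus $\Phi$ is a finite sublinear function, and a gate of cost $O(s+d)$.

For $\tau>0$ we have $\|\pi_\tau(z)-z\|\le L\tau$. By (3), the function minimized in $\Phi$ therefore agrees with (8) near $\pi_\tau(z)$. By convexity, $\Phi$ is the minimum of (8). Its gradient in $z$ is $(z-\pi_\tau(z))/\tau$ (see [9], Section 31).

Fix the constants

$$T:=\lceil(2d+2)d\ln(6L)\rceil+1,\qquad\Lambda:=2^{T+3}L,$$

$$\beta:=\frac1{4dL},\qquad\gamma:=\frac{\beta^2}{2\Lambda},\qquad\eta:=\frac\gamma{48d^2\Lambda}.$$

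With $2d$ evaluations of $\Phi$ we compute the vector $J(z,\tau)$ with coordinates

$$J(z,\tau)_i:=z_i-\frac{\Phi(x,z+\eta\tau e_i,\tau)-\Phi(x,z-\eta\tau e_i,\tau)}{2\eta}.$$

We have $J(z,0)=z$. For $\tau>0$, the gradient formula gives

$$J(y^*+\tau g,\tau)_i-y_i^*=\frac1{2\eta}\int_{-\eta}^{\eta}w_\tau(g+te_i)_i\,dt.\tag{9}$$

Consequently, if $\|y-y^*\|\le\eta\tau$, then

$$\|J(y+\tau g,\tau)-y^*-w_\tau(g)\|\le2\sqrt d\,\eta\tau.\tag{10}$$

**Step 3: the program.** We maintain a point $y$, a scale $\tau\ge0$, and an ellipsoid $g+M\mathbb B$ held at this scale. The invariants are:

- $\|y-y^*\|\le\eta\tau$;
- if $\tau>0$, then all ellipsoid steps so far were correct, and $g^*+\frac13\mathbb B\subseteq g+M\mathbb B$.

Start with $y:=0$, $\tau:=\|x\|/\eta$ and the ellipsoid $2L\mathbb B$. The invariants hold by (6). Let $\mathcal U:=\{\pm e_i/2:1\le i\le d\}$, and perform $T$ rounds of the following form.

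1. Put $y':=J(y+\tau g,\tau)$ and $\tau':=\min\{\tau,\rho(y')\}$.
2. Apply Lemma 4.1 to $y'$, with accuracy $\eta/\Lambda$, to obtain $y''$. Pass the ellipsoid to scale $\tau'$.
3. Make an ellipsoid step at scale $\tau'$ with the cut $a$ given by
$$\tau'a:=\sum_{u\in\mathcal U}\bigl(J(y''+\tau'(g+u),\tau')-y''\bigr).$$
Replace $(y,\tau)$ by $(y'',\tau')$.

If $\tau'=0$, then $\tau=0$ or $\rho(y')=0$. In both cases $y''=y'=y^*$, and the invariants persist.

Suppose that $\tau'>0$. The bound on the centers gives $\|g-g^*\|+1\le\Lambda$. Since $\|w_\tau(g)\|\le\tau\|g-g^*\|$, inequality (10) yields $\|y'-y^*\|\le\Lambda\tau$. Together with (6), this gives $\|y'-y^*\|\le\Lambda\tau'$. So $\|y''-y^*\|\le\eta\tau'$, which is the first invariant.

**Step 4: the cut is valid.** We still assume $\tau'>0$. Put

$$v_u:=w_{\tau'}(g+u)/\tau'\quad(u\in\mathcal U),\qquad \nu:=\sum_{u\in\mathcal U}\|v_u\|.$$

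Then $\nu\le2d\Lambda$. We first show that $\nu\ge\gamma$.

By (9) and (6), there is a vector $\tilde g$ with $\|\tilde g-g\|\le2\eta$ for which $w:=w_\tau(\tilde g)$ satisfies

$$\|w\|\ge\frac{\|y'-y^*\|}{\sqrt d}\ge\frac{\tau'}{L\sqrt d}\ge\beta\tau'.$$

Choose $u\in\mathcal U$ with $\langle u,w\rangle\ge\|w\|/(2\sqrt d)$. The first inequality in (7) gives

$$\langle g+u,w\rangle-D(w)\ge\Bigl(\frac1{2\sqrt d}-2\eta\Bigr)\|w\|\ge\beta\|w\|.$$

Let $t:=\beta\tau'/\|w\|\le1$. As $D(tw)\le tD(w)$, substituting $tw$ in the definition of $\chi_{\tau'}$ gives

$$\chi_{\tau'}(g+u)\ge\beta^2\tau'/2.$$

The last inequality in (7) now yields $\|v_u\|\ge\gamma$. Hence $\nu\ge\gamma$.

For every $u\in\mathcal U$, the middle inequality in (7) gives $\langle g-g^*,v_u\rangle\ge\|v_u\|/2$. Moreover, (10) and the first invariant imply

$$\Bigl\|a-\sum_uv_u\Bigr\|\le2d(2\sqrt d+1)\eta\le\frac\gamma{8\Lambda}.$$

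It follows that

$$\langle g-g^*,a\rangle\ge\tfrac38\nu,\qquad\|a\|\le\tfrac98\nu .$$

In particular $3\gamma/(8\Lambda)\le\|a\|\le3d\Lambda$. These bounds do not depend on $x$, so the gates can be chosen to perform the step correctly. Also $\langle g-g^*,a\rangle\ge\|a\|/3$, so the ball $g^*+\frac13\mathbb B$ is retained. This proves the second invariant.

**Step 5: termination.** After $T$ correct steps, the ellipsoid would have smaller volume than $\frac13\mathbb B$. Hence the final scale is $0$, and the final point is exactly $y^*$.

Since $\log(L\Lambda/\eta)=O(T)$, each round costs $O((s+d^2)d^2T)$. As $T=O(d^2\log L)$, Lemma 2.3 gives the stated bound. $\square$

The *axis ratio* of an ellipsoid is the quotient of its longest and shortest axes. Our second main result follows from Theorems 3.1 and 4.1.

**THEOREM 4.2.** *Let $\mathcal E\subseteq\mathcal S^n$ be a full-dimensional ellipsoid with center $0$ and axis ratio $\kappa$, and let $C:=\mathrm{PSD}_n\cap\mathcal E$. Then there is a nonempty compact convex set $Q$ such that both $Q$ and $Q+C$ have lifts of size at most $n^{O(1)}\log^2(2\kappa)$.*

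*Proof.* After a dilation we have $\mathcal E=\{X:\langle X,\mathcal HX\rangle\le1\}$, where $\mathcal H$ is a self-adjoint operator on $\mathcal S^n$ with $2I\preceq\mathcal H\preceq2\kappa^2I$. Put

$$\mathcal N:=(\mathcal H-I)^{-1},\qquad G(Z):=2\kappa^2(\mathcal NZ+Z_+).$$

The map $Z\mapsto Z_+$ is the metric projection onto $\mathrm{PSD}_n$, so it is monotone. Since $I/(2\kappa^2)\preceq\mathcal N\preceq I$, the map $G$ satisfies (5). By Theorem 3.1 and Lemma 2.3, it has an $L$-Lipschitz penalty of size $O(n^6\log n)$, where $\log L\le n^{O(1)}+O(\log\kappa)$. Theorem 4.1 gives

$$\operatorname{cost}G^{-1}\le n^{O(1)}\log^2(2\kappa).$$

For an input $Y\in\mathcal S^n$, compute

$$Z:=G^{-1}(2\kappa^2\mathcal NY),\qquad X:=Z_+ .$$

The matrix $S:=X-Z$ is positive semidefinite, and $\langle S,X\rangle=0$. The equation $\mathcal NZ+X=\mathcal NY$ is equivalent to $Y=\mathcal HX-S$. Hence every $X'\in C$ satisfies

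$$\langle Y,X'\rangle\le\langle\mathcal HX,X'\rangle\le\|\mathcal H^{1/2}X\|.$$

Equality holds at $X'=X/\|\mathcal H^{1/2}X\|$ if $X\ne0$, and at $X'=0$ otherwise. Thus $h_C(Y)=\|\mathcal H^{1/2}X\|$, and Lemmas 2.3 and 2.2 finish the proof. $\square$

The set $C$ in Theorem 4.2 generates the cone $\mathrm{PSD}_n$. So for $n\ge3$ it has no lift of its own, by Theorem 1.2.

Finally, the definition gives

$$\operatorname{vsoc}(AC_1+C_2)\le\operatorname{vsoc}C_1+\operatorname{vsoc}C_2$$

for every linear map $A$. Our bounds therefore extend to sets of the form $AC_1+C_2$, the form studied in [13], whenever $C_1$ and $C_2$ are among the sets treated above.

**Conclusion.** Second-order cone representability survives the cancellation of a polytope. It fails to survive the cancellation of a curved summand, even when that summand and the sum have lifts of polynomial size. We proved this for the trace-one semidefinite matrices and for centered ellipsoidal truncations of the semidefinite cone whose axis ratio is at most $2^{n^{O(1)}}$, and we gave corresponding bounds for spectral sets and rotations. The constructions use very large coefficients and are not proposed as numerical methods. We do not know whether every compact set with a semidefinite lift of order $n$ has $\operatorname{vsoc}$ bounded by a polynomial in $n$.
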